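# A DIMENSION-FREE TRANSFER THEOREM FOR GAUSSIAN TESTS UNDER FINITE MOMENTS AND A KNOWN COVARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

Under finite moment conditions, Gaussian calibration of the maximum of self-normalized sums requires a restriction on the correlations or on the dimension. This paper gives a normalization that needs neither and applies to every Gaussian test. Let $X_1,\dots,X_n$ be i.i.d. random vectors with mean $\mu$ and covariance matrix at most a known matrix $\Sigma$. Assume that all linear combinations of $X_1-\mu$, standardized by $\Sigma$, have bounded $(2+\tau)$-th moments, $0<\tau\le1$. From any level $\alpha$ test of $\mu=0$ for $\mathcal N(\mu,\Sigma)$ data we construct a randomized test of size at most $\alpha(1+o(1))$. Its power is within $o(1)$ of the Gaussian power for
$$(n\mu^T\Sigma^{-1}\mu)^{1/2}\le o(n^{\tau/(2+\tau)}),$$
uniformly in the dimension, $\Sigma$, $\alpha$ and the test. For $\tau=1$ this range cannot be enlarged. At the cost of $o(n)$ observations, the result extends to all alternatives with $\mu^T\Sigma^{-1}\mu\le o(1)$. The proof rests on a new invariance principle for $U$-statistics with multilinear kernels, whose error is linear in their order. As an application, under the same assumptions and in dimension $p=o(n^2)$, every Gaussian test based on $n-o(n)$ observations is asymptotically matched or beaten at all alternatives.

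*MSC2020 subject classifications.* Primary 62E17, 62H15; secondary 60F05, 62G35.
*Key words and phrases.* Gaussian approximation, heavy tails, invariance principle, self-normalization, $U$-statistics.

**1. Introduction.** Consider i.i.d. observations $X_1,\dots,X_n$ in $\mathbb R^p$ with mean $\mu$ and correlation matrix $R$, and let $Z^R\sim\mathcal N(0,R)$. Most tests of $\mu=0$ in high dimensions are designed for Gaussian data. For light-tailed data, tests based on a maximum are justified by the Gaussian approximation of Chernozhukov, Chetverikov and Kato [6]; see [8] for sharp bounds. For heavy-tailed data it is usual to pass to the self-normalized sums
$$T_{n,j}=\sum_{i=1}^nX_{ij}\Big/\Big(\sum_{i=1}^nX_{ij}^2\Big)^{1/2},\qquad 1\le j\le p. \tag{1.1}$$
Suppose that $\mu=0$ and that the standardized coordinates have bounded $(2+\tau)$-th moments, $0<\tau\le1$. By Jing, Shao and Wang [11], each $T_{n,j}$ has asymptotically normal tails for $0\le x\le o(n^{\tau/(4+2\tau)})$. Qiu, Chen and Shao [19] proved that
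$$\frac{\mathbb P(\max_jT_{n,j}>x)}{\mathbb P(\max_jZ_j^R>x)}\to1 \tag{1.2}$$
in the same range, uniformly in $p$, when $R=I_p$. They also treated weak correlations for large $x$, and conjectured in their Remark 2.4 that (1.2) holds for every $R$. Their application was a heavy-tailed version of the test of Cai, Liu and Xia [2], which transforms the data by a known covariance matrix.

Chernozhukov and Chetverikov [5] established (1.2) for correlations bounded away from one. In general (1.2) is false, by examples of W. B. Wu described in [5, Section 1.1]. Su and Zhao [20] showed that, for unrestricted $R$, Gaussian approximation of (1.1) over rectangles holds uniformly if and only if $p=o(n^{\tau/2})$. A theorem of Kock, also described in [5, Section 1.1], shows that with unknown covariance and marginal moments no statistic admits such an approximation unless $\log p=o(n^{\tau/(4+3\tau)})$.

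These results do not settle the statistical question behind the conjecture. When the covariance is known, can a test for heavy-tailed data have the level and the power of the Gaussian test, whatever the correlations and the dimension?

We show that it can, for local alternatives, provided that the moment condition holds for all linear combinations of the coordinates. An upper bound for the covariance suffices, and the Gaussian test may be arbitrary. If $\beta$ is its power function, our statistic is
$$U_n=\prod_{i=1}^n(1+\xi_i^T\nabla)\,\beta(0), \tag{1.3}$$
where $\xi_i$ is slightly smaller than $X_i/\sqrt n$. Formally, the product is $\exp\{\sum_i(\xi_i^T\nabla-(\xi_i^T\nabla)^2/2+\cdots)\}$. This is the transform $\xi-\xi^2/2$ used in [11, 19], with the gradient in place of a fixed direction. In this sense (1.3) self-normalizes in all directions at once. We prove that $U_n$ nearly lies in $[0,1]$, so that it can serve as a rejection probability.

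Several ingredients have precedents. The correspondence between $U$-statistics of fixed order and Hermite polynomials is classical; see Dynkin and Mandelbaum [9]. Statistics of fixed order underlie the mean tests of Chen and Qin [4] and He et al. [10]. Unbiased estimation of Taylor polynomials is standard in functional estimation [14], and related second moment calculations occur in the theory of low degree tests [1, 15]. Robust estimators attain Gaussian deviation bounds under finite variance [3, 17]. The contribution here is to reproduce the level and the local power function of an arbitrary test, with errors free of the dimension. This needs a limit theorem for $U$-statistics whose order is a power of $n$. The invariance principle of Mossel, O'Donnell and Oleszkiewicz [18] does not reach such orders, because its error is exponential in the degree.

The main theorems are stated in Section 2 and applied to one-sample testing in Section 3. Section 4 derives them from the new invariance principle, which is proved in Section 5. Section 6 proves the remaining propositions.

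**2. Main results.** We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. Let $\ell(u)=\min\{\max\{u,0\},1\}$, and let $\partial_v$ be the derivative in the direction $v$.

Fix a known nonnegative definite $p\times p$ matrix $\Sigma$. All means are taken in the range of $\Sigma$, and $\|\mu\|_\Sigma^2=\mu^T\Sigma^+\mu$, where $\Sigma^+$ is the pseudoinverse. Our conditions are that, for all $u\in\mathbb R^p$,
$$\mathbb E|u^T(X_1-\mu)|^2\le u^T\Sigma u \tag{2.1}$$
and
$$\mathbb E|u^T(X_1-\mu)|^{2+\tau}\le\gamma\,(u^T\Sigma u)^{1+\tau/2}, \tag{2.2}$$
where $0<\tau\le1$ and $\gamma\ge2$ are constants. Put $\kappa=\tau/(2+\tau)$.

A *Gaussian test* is any measurable $f:\mathbb R^p\to[0,1]$. With $Z\sim\mathcal N(0,\Sigma)$, let
$$\beta(\theta)=\mathbb Ef(Z+\theta),\qquad\alpha=\beta(0).$$
Applied to the standardized sum of $m$ observations from $\mathcal N(\mu,\Sigma)$, the test has level $\alpha$ and power $\beta(\sqrt m\mu)$. The function $\beta$ is infinitely differentiable on the range of $\Sigma$.

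For $0<\varepsilon\le1/2$, set $m=(1-\varepsilon)n$ and $\xi_i=\sqrt mX_i/n$. Define
$$U_{n,J}=\sum_{k=0}^J\ \sum_{i_1<\dots<i_k}\partial_{\xi_{i_1}}\cdots\partial_{\xi_{i_k}}\beta(0),\qquad U_n=U_{n,n}. \tag{2.3}$$
Our test rejects with probability
$$\psi_n=\ell(U_n-\eta),\qquad\eta=(\varepsilon n^\kappa)^{-1/4}. \tag{2.4}$$

THEOREM 2.1. *Assume* (2.1) *and* (2.2), *and let* $n^{-\kappa}\le\varepsilon\le1/2$. *There is a constant* $C$ *depending only on* $\gamma$ *such that, for all* $p$, $\Sigma$ *and* $f$,
$$\mathbb E\psi_n\le\alpha(1+C\eta)\quad\text{if }\mu=0, \tag{2.5}$$
*and, for all* $\mu$,
$$|\mathbb E\psi_n-\beta(\sqrt m\mu)|\le C\big(\eta+\|\mu\|_\Sigma^2/\varepsilon\big). \tag{2.6}$$
*In particular, if* $t_n\ll n^\kappa$ *and* $n^{-\kappa}\ll\varepsilon\ll1/(1+t_n)$, *then* $\eta\to0$ *and*
$$\mathbb E\psi_n-\beta(\sqrt n\mu)\to0 \tag{2.7}$$
*uniformly in* $p$, $\Sigma$, $f$ *and* $\sqrt n\|\mu\|_\Sigma\le t_n$.

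The error in (2.5) is relative, and $\alpha$ may be arbitrarily small.

REMARK 2.1. Consider testing one set of means against another, both contained in $\{\|\mu\|_\Sigma\le a_n\}$ with $a_n\to0$. Let $\mathcal R(n)$ be the minimax sum of error probabilities over all laws satisfying (2.1) and (2.2), and let $\mathcal R_G(n)$ be its value for $\mathcal N(\mu,\Sigma)$ data. The Gaussian laws belong to the class. Taking $a_n^2+n^{-\kappa}\ll\varepsilon\ll1$ in (2.6) therefore gives
$$\mathcal R_G(n)\le\mathcal R(n)\le\mathcal R_G(n-o(n))+o(1).$$
In this sense the Gaussian law is least favorable for every local testing problem in every dimension.

For maxima, (2.5) has a matching lower bound in the range conjectured in [19].

THEOREM 2.2. *Let* $\mu=0$, *let the covariance matrix of* $X_1$ *equal a correlation matrix* $\Sigma=R$, *and assume* (2.2). *Let* $f(y)=\mathbb 1(\max_jy_j>x)$. *If* $x_n\ll n^{\tau/(4+2\tau)}$ *and* $n^{-\kappa}\ll\varepsilon\ll(1+x_n)^{-2}$, *then*
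$$\frac{\mathbb E\psi_n}{\mathbb P(\max_jZ_j^R>x)}\to1 \tag{2.8}$$
*uniformly in* $p\ge1$, $R$ *and* $0\le x\le x_n$. *The same holds with* $|y_j|$ *and* $|Z_j^R|$ *in place of* $y_j$ *and* $Z_j^R$.

A test that ignores the data could satisfy (2.8). The point is that one choice of $\varepsilon$ gives both (2.7) and (2.8). Condition (2.2) is stronger than the marginal condition of [19], but it does not rescue (1.2).

EXAMPLE 1. Let $p=n^{11}$ and $X_{1j}=G+Y_j/n$, where $G\sim\mathcal N(0,1)$ and $Y_1,\dots,Y_p$ are independent. Each $Y_j$ is symmetric, has modulus $n^2$ with probability $2n^{-6}$, and has modulus one otherwise. By Rosenthal's inequality, (2.2) holds with $\Sigma=\operatorname{Cov}(X_1)$, $\tau=1$ and an absolute $\gamma$. A given column of the sample has exactly two large values of $Y_j$, both positive, with probability asymptotic to $n^{-10}/2$. With probability tending to one such a column exists, and for it $T_{n,j}=\sqrt2+o_P(1)$. Hence $\mathbb P(\max_jT_{n,j}>1)\to1$, while $\mathbb P(\max_jZ_j^R>1)\to1-\Phi(1)$.

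The next theorem shows that the radius $n^{1/3}$ in (2.7) is optimal for $\tau=1$. Beyond this radius, a relative loss of observations of order $\|\mu\|_\Sigma^2$ is unavoidable.

THEOREM 2.3. *Let* $n^{-1/6}\ll a_n\ll1$. *For large* $n$, *there are* $p=p_n$ *and laws* $P_0,\dots,P_p$ *with covariance* $I_p$ *and means* $0,a_ne_1,\dots,a_ne_p$, *satisfying* (2.2) *with* $\Sigma=I_p$, $\tau=1$ *and* $\gamma=3$, *such that:*

(i) *every sequence of tests* $\psi$ *based on* $n$ *observations satisfies* $p^{-1}\sum_{j=1}^p\mathbb E_j\psi-\mathbb E_0\psi\to0$;

(ii) *the Gaussian test* $f(y)=\mathbb 1(\max_jy_j>\sqrt{2\log p})$ *satisfies* $\alpha\to0$ *and* $\min_j\beta(\sqrt m\,a_ne_j)\to1$ *whenever* $m\ge(1-a_n^2/10)n$.

In very high dimensions, a mean with large norm can still be hard to detect. Truncating (2.3) handles such alternatives under contiguity.

THEOREM 2.4. *Let* $p$, $\Sigma$ *and* $f$ *depend arbitrarily on* $n$. *Let* $\pi_n$ *be priors such that* $\int\mathcal N(\sqrt n\mu,\Sigma)\,\pi_n(d\mu)$ *is contiguous to* $\mathcal N(0,\Sigma)$. *If* $\varepsilon\le1/2$ *and* $1/\varepsilon\ll J\ll n^\kappa$, *then*
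$$\sup_P\big|\mathbb E_P\,\ell(U_{n,J})-\beta(\sqrt m\mu)\big|\to0\quad\text{in }\pi_n\text{-probability}, \tag{2.9}$$
*where* $P$ *ranges over the laws with mean* $\mu$ *and covariance exactly* $\Sigma$ *that satisfy* (2.2).

Without (2.2), the error probabilities still transfer up to constant factors. This covers the moment assumption of [19].

THEOREM 2.5. *Assume only* (2.1), *and let* $0<\varepsilon\le1/2$. *If* $\mu=0$, *then* $\mathbb P(U_n>1/2)\le4\alpha$. *For all* $\mu$, *with an absolute constant* $C$,
$$\mathbb P(U_n\le1/2)\le8\{1-\beta(\sqrt m\mu)\}+C\Big(\frac{\|\mu\|_\Sigma^2}{\varepsilon}+\frac1{n\varepsilon^2}\Big)^2. \tag{2.10}$$

REMARK 2.2. Condition (2.1) alone does not permit (2.7). Take $p=1$ and $\Sigma=1$. Under the alternative let $X_1=-\sqrt{b/n}$. Under the null let $X_1$ take this value with probability $n/(n+b)$, and the value $\sqrt{n/b}$ otherwise. The power of any test is then at most $e^b$ times its size. A Gaussian test of size $1/2$ has power $\Phi(\sqrt b)$, which exceeds $e^b/2$ for small $b$.

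REMARK 2.3. These theorems describe what is statistically attainable; no efficient algorithm for evaluating (2.3) is claimed. We do not know the optimal radius in (2.7) for $\tau<1$.

**3. High dimensional one-sample tests.** Let $\Sigma$ be positive definite, and consider $H_0:\mu=0$. For an invertible matrix $A$, the test of [2] with its exact Gaussian critical value $c_\alpha$ is
$$f(y)=\mathbb 1\Big(\max_{1\le j\le p}\frac{|(Ay)_j|}{(A\Sigma A^T)_{jj}^{1/2}}>c_\alpha\Big). \tag{3.1}$$
Proposition 3.1 of [19] calibrates a Studentized version of (3.1) when the coordinates of $AX_1$ are weakly correlated and $\log p\ll n^\kappa$. Theorem 2.1 applies to (3.1) without either restriction. Adding a preliminary test for large means removes the bound on $\|\mu\|_\Sigma$ for sparse alternatives.

PROPOSITION 3.1. *Let* $f$ *be any Gaussian test, let* $1\le s\le p$, *and suppose that*
$$d_n=\min\{s\log(5p),\ p^{1/2}\}\ll n.$$
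*There are* $m=n-o(n)$ *and tests* $\psi_n^*$ *such that, uniformly over the laws satisfying* (2.1) *and* (2.2), *we have* $\mathbb E\psi_n^*\le\alpha+o(1)$ *under* $H_0$ *and*
$$\mathbb E\psi_n^*\ge\beta(\sqrt m\mu)-o(1) \tag{3.2}$$
*for all* $\mu$ *with at most* $s$ *nonzero coordinates. If* $d_n\ll n^{2\kappa}$, *then* $m$ *can be replaced by* $n$ *in* (3.2).

Taking $s=p$ covers every alternative when $p\ll n^2$. With third moments and $p\ll n^{4/3}$, no observations are lost. Table 1 compares the two approaches to (3.1).

TABLE 1
*Requirements under third moments*

| | Test of [19] | Test $\psi_n^*$ with no loss of observations |
|---|---|---|
| Correlations | weak | arbitrary |
| Dimension | $\log p\ll n^{1/3}$ | $s\log(5p)\ll n^{2/3}$ |
| Moments | coordinates of $AX_1$ | all linear combinations |
| Covariance | not needed if $A=I_p$ | known upper bound |

**4. Proof of main results.** A linear change of coordinates on the range of $\Sigma$ leaves (2.3) unchanged, so we take $\Sigma=I_p$. Write $q=2+\tau$ and $r=1-\varepsilon$. Constants $C$ depend at most on $\gamma$. For a tensor $A$, let $|A|$ be the Euclidean norm of its entries. For $h\in C^3(\mathbb R)$, let $\|h\|=\max_{0\le j\le3}\sup|h^{(j)}|$.

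Let $1\le J\le n$, and let $A_k$ be a symmetric tensor of order $k$ for $0\le k\le J$. Define
$$Q(v_1,\dots,v_n)=\sum_{k=0}^J\sum_{i_1<\dots<i_k}A_k[v_{i_1},\dots,v_{i_k}],\qquad\sigma^2=\sum_{k=0}^J\frac{|A_k|^2}{k!}, \tag{4.1}$$
and
$$W(v)^2=\sum_{k=0}^J(2J)^{-k}\,|\nabla_{v_1}\cdots\nabla_{v_k}Q(v)|^2. \tag{4.2}$$
If $\zeta_1,\dots,\zeta_n$ are independent and centered, with covariances at most $(b/n)I_p$, the terms of $Q(\zeta)$ are orthogonal. Hence
$$\mathbb EQ(\zeta)^2\le\sum_kb^k|A_k|^2/k!. \tag{4.3}$$

THEOREM 4.1. *Let* $\zeta_1,\dots,\zeta_n$ *be i.i.d. and centered, with*
$$\mathbb E|u^T\zeta_1|^2\le|u|^2/n,\qquad\mathbb E|u^T\zeta_1|^q\le\gamma|u|^q/n^{q/2}$$
*for all* $u$. *Let* $g_1,\dots,g_n$ *be i.i.d. centered Gaussian vectors with the same covariance, and put* $\delta=\gamma J^{q/2}n^{-\tau/2}$. *Then*
$$|\mathbb Eh(Q(\zeta))-\mathbb Eh(Q(g))|\le C\|h\|\,\sigma^2J/n^\kappa. \tag{4.4}$$
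*Moreover,* $\mathbb EW(g)^2\le2\sigma^2$, *and for every* $K\ge1$,
$$|\mathbb Eh(Q(\zeta))-\mathbb Eh(Q(g))|\le C\|h\|\{\delta K^q+\mathbb P(W(g)>K)\}. \tag{4.5}$$

We apply this with $\zeta_i=\sqrt m(X_i-\mu)/n$, whose covariance is $r\Gamma/n$, where $\Gamma=\operatorname{Cov}(X_1)$. For a Gaussian test $f$ and $b>0$, let $f_b(y)=\mathbb Ef(y+\sqrt bZ)$, so that $\beta=f_1$. Let $Q_J^f$ denote (4.1) with $A_k=\nabla^kf_1(0)$. Finally, put
$$F=\mathbb E\Big\{f\Big(\sum_{i=1}^ng_i+Z'\Big)\,\Big|\,g_1,\dots,g_n\Big\}, \tag{4.6}$$
where $Z'\sim\mathcal N(0,I_p-r\Gamma)$ is independent of $g$. Then $0\le F\le1$ and $\mathbb EF=\alpha$.

PROPOSITION 4.1. *Under* (2.1), *for* $1\le J\le n$,
$$\mathbb EQ_J^f(\zeta)^2\le\alpha,\qquad\mathbb E\{Q_n^f(\zeta)-Q_J^f(\zeta)\}^2\le r^J\alpha, \tag{4.7}$$
$$\mathbb E\{Q_J^f(g)-F\}^2\le\{r^J+1/(n\varepsilon^2)\}\alpha. \tag{4.8}$$

PROPOSITION 4.2. *Under the conditions of Theorem* 2.1,
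$$\mathbb E\ell(F-2\eta)-C\eta\alpha\le\mathbb E\ell(Q_n^f(\zeta)-\eta)\le\alpha+C\eta\alpha. \tag{4.9}$$

PROPOSITION 4.3. *Assume* (2.1) *and* $|\mu|^2\le\varepsilon/4$. *Let* $\theta=\sqrt m\mu$ *and* $f^\theta=f(\theta+\cdot)$. *With an absolute constant* $C$,
$$\big[\mathbb E\{U_n-Q_n^{f^\theta}(\zeta)\}^2\big]^{1/2}\le C\Big(\frac{|\mu|^2}\varepsilon+\frac1{n\varepsilon^2}\Big). \tag{4.10}$$

4.1. *Proof of Theorems* 2.1 *and* 2.5. If $\mu=0$, then $U_n=Q_n^f(\zeta)$, and (2.5) follows from (4.9).

For (2.6) we may assume $|\mu|^2\le\varepsilon/4$. The test $f^\theta$ has level $\beta(\theta)$, so (4.9) gives
$$|\mathbb E\ell(Q_n^{f^\theta}(\zeta)-\eta)-\beta(\theta)|\le C\eta.$$
Now use (4.10), the Lipschitz property of $\ell$, and $1/(n\varepsilon^2)\le\eta$.

For (2.7), the bound $|\nabla\beta|\le1$ gives $|\beta(\sqrt m\mu)-\beta(\sqrt n\mu)|\le\varepsilon t_n\to0$. Also, since $\kappa\le1/3$,
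$$|\mu|^2\le t_n^2/n\ll n^{2\kappa-1}\le n^{-\kappa}\ll\varepsilon.$$
This proves Theorem 2.1.

The first claim of Theorem 2.5 follows from (4.7) and Markov's inequality. For the second, again assume $|\mu|^2\le\varepsilon/4$. Since $1-Q_n^{f^\theta}=Q_n^{1-f^\theta}$, (4.7) gives $\mathbb E\{1-Q_n^{f^\theta}(\zeta)\}^2\le1-\beta(\theta)$. Combine this with (4.10) and $\mathbb P(U_n\le1/2)\le4\mathbb E(1-U_n)^2$. □

4.2. *Proof of Theorem* 2.2. We return to the original coordinates and write $Z=Z^R$ and $M(z)=\max_jz_j$. For absolute values, apply the following Gaussian estimates to $(Z,-Z)$. Steps 1 and 2 use standard arguments; compare [7] and [16], respectively.

*Step 1.* Delete repeated coordinates, so that $R_{jk}<1$ for $j\ne k$. Then $M(Z)=Z_j$ if and only if
$$Z_j\ge L_j:=\max_{k\ne j}\frac{Z_k-R_{jk}Z_j}{1-R_{jk}}.$$
As $L_j$ is independent of $Z_j$, we have $\mathbb P(M(Z)>y)=\sum_j\mathbb E\{1-\Phi(\max\{y,L_j\})\}$. The inequality $\phi(y)\le(1+y)(1-\Phi(y))$ for $y\ge0$ now yields, for $b>0$,
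$$\mathbb P(x\le M(Z)\le x+b)\le b(1+x+b)\alpha. \tag{4.11}$$

*Step 2.* Let $Z(t)=Z\cos t+\tilde Z\sin t$, with $\tilde Z$ an independent copy of $Z$. For each $t$, the vectors $Z(t)$ and $\dot Z(t)$ are independent copies of $Z$. By (4.11), the derivative in $t$ of $\ell((M(Z(t))-x)/b)$ has expected modulus at most $(1+x+b)\alpha$. Integrating and letting $b\downarrow0$ gives
$$\mathbb E|f(Z(t))-f(Z)|\le t(1+x)\alpha. \tag{4.12}$$

*Step 3.* Take $t=\arcsin\sqrt\varepsilon\le2\sqrt\varepsilon$. Since the covariance equals $\Sigma$, we can realize (4.6) as $F=\mathbb E\{f(Z(t))\mid Z\}$. Thus
$$\mathbb E\ell(F-2\eta)\ge\mathbb E\{(F-2\eta)f(Z)\}\ge\alpha\{1-2\eta-2\sqrt\varepsilon(1+x)\}.$$
By (4.9), $|\mathbb E\psi_n/\alpha-1|\le C\{\eta+\sqrt\varepsilon(1+x_n)\}\to0$. □

4.3. *Proof of Theorem* 2.3. Write $a=a_n=2\sinh u$ and
$$p=\lceil\exp\{na^2(1-a^2/8)/2\}\rceil.$$
Let $X_{ik}=s_{ik}\cosh u+\sinh u$, with independent signs $s_{ik}$. Under $P_0$ all signs have mean $-\tanh u$. Under $P_j$ the signs in column $j$ have mean $\tanh u$ instead. The means and covariances are as stated. The centered coordinates are bounded by $e^u$, so their fourth moments are at most $3$ for large $n$. The same bound then holds for every unit linear combination, which gives (2.2).

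The likelihood ratio of the sample under $P_j$ to that under $P_0$ is $\Lambda_j=\exp(2u\sum_is_{ij})$. Under $P_j$, its logarithm has variance at most $na^2$ and mean
$$2nu\tanh u=\frac{na^2}2\{1-a^2/6+O(a^4)\}.$$
Let $\log t=na^2(1-a^2/7)/2$. Since $na^4\gg\sqrt na\to\infty$, we have $\mathbb P_j(\Lambda_j>t)\to0$ and $t/p\to0$. Under $P_0$ the $\Lambda_j$ are independent, so $p^{-1}\sum_j\Lambda_j\mathbb 1(\Lambda_j\le t)$ has mean tending to one and variance at most $t/p$. Therefore $\mathbb E_0|p^{-1}\sum_j\Lambda_j-1|\to0$, proving (i).

For (ii), the union bound gives $\alpha\to0$, while
$$\sqrt ma-\sqrt{2\log p}\ge\{1/80+o(1)\}\sqrt na^3\to\infty.\qquad\square$$

4.4. *Proof of Theorem* 2.4. Let $\mathbb P_\mu^G$ be the law of a sample from $\mathcal N(\mu,I_p)$. The likelihood ratio depends only on the sample mean, so $\int\mathbb P_\mu^G\,\pi_n(d\mu)$ is contiguous to $\mathbb P_0^G$.

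Let $W$ be (4.2) for $Q_J^f$, evaluated at $\xi$, and let $\tilde F=f_\varepsilon(\sum_i\xi_i)$. Both are statistics whose definitions do not involve $\mu$. Also $0\le\tilde F\le1$ and $\mathbb E_\mu^G\tilde F=\beta(\sqrt m\mu)$. The coefficients of $Q_J^f$ satisfy $\sigma^2\le1$ by (6.1) below. Thus Theorem 4.1 and (4.8) give
$$\mathbb E_0^GW^2\le2,\qquad\mathbb E_0^G(U_{n,J}-\tilde F)^2\to0.$$
Since $\delta\to0$, we can choose $K_n\to\infty$ with $\delta K_n^q\to0$. By contiguity,
$$\int\big\{\mathbb P_\mu^G(W>K_n)+\mathbb E_\mu^G|\ell(U_{n,J})-\tilde F|\big\}\,\pi_n(d\mu)\to0. \tag{4.13}$$

Fix $\mu$ and write $\xi_i=\theta/n+\zeta_i$, with $\theta=\sqrt m\mu$. As a function of $\zeta$, the statistic $U_{n,J}$ has the form (4.1), with
$$A_k=\sum_{j=0}^{J-k}\binom{n-k}j\,n^{-j}\,\partial_\theta^j\nabla^k\beta(0).$$
This translation does not change $W$. Given $b>0$, choose a fixed $h$ with $\|h\|<\infty$ and $\sup|h-\ell|\le b$. By (4.5), the supremum in (2.9) is at most
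$$2b+C\|h\|\{\delta K_n^q+\mathbb P_\mu^G(W>K_n)\}+\mathbb E_\mu^G|\ell(U_{n,J})-\tilde F|.$$
Apply (4.13) and then let $b\downarrow0$. □

4.5. *Proof of Proposition* 3.1. Choose odd integers $b_n$ with $d_n\ll b_n\ll n$, and with $b_n\ll n^{2\kappa}$ if $d_n\ll n^{2\kappa}$. We construct an event $E$ whose probability tends to zero under $H_0$, and tends to one for the alternatives in the proposition with $n|\mu|^2>144b_n$. Both limits will be uniform.

If $d_n=p^{1/2}$, use the statistic of [4],
$$S=\frac1{n(n-1)}\sum_{i\ne j}X_i^TX_j.$$
It has mean $|\mu|^2$ and variance at most $2p/\{n(n-1)\}+4|\mu|^2/n$. By Chebyshev's inequality, $E=\{S>b_n/n\}$ has the required properties.

Otherwise, in our coordinates the alternatives lie in at most $p^s$ subspaces of dimension $s$. Let $\mathcal U$ be a union of $1/2$-nets of their unit spheres, with $|\mathcal U|\le(5p)^s$. Form $b_n$ disjoint blocks of $\lfloor n/b_n\rfloor$ observations, and let $\hat\mu_u$ be the median of the block means of $u^TX_i$. Chebyshev's and Hoeffding's inequalities give
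$$\mathbb P\big(|\hat\mu_u-u^T\mu|>3\sqrt{b_n/n}\big)\le e^{-b_n/8}.$$
Take $E=\{\max_{u\in\mathcal U}\hat\mu_u>3\sqrt{b_n/n}\}$. Its null probability is at most $(5p)^se^{-b_n/8}\to0$. Under the stated alternatives, some $u\in\mathcal U$ has $u^T\mu\ge|\mu|/2>6\sqrt{b_n/n}$, so $\mathbb P(E)\to1$.

Put $\psi_n^*=\max\{\psi_n,\mathbb 1_E\}$. Its size is controlled by (2.5). For $n|\mu|^2\le144b_n$, apply (2.6) with $n^{-\kappa}+b_n/n\ll\varepsilon\ll1$. When $b_n\ll n^{2\kappa}$, apply (2.7) with $t_n=12\sqrt{b_n}$ instead. □

**5. Proof of Theorem 4.1.** A direct Lindeberg replacement for $Q$ requires $q$-th moments of its gradient, which may be exponentially large in $J$. We apply the replacement to $Q$ together with all its derivatives. In a suitably weighted norm, one observation changes this collection by a small fraction of its own size. Cutoffs involving all derivatives of a polynomial also appear in the pseudorandom generators of Kane [12] and Kelley and Meka [13].

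Suppose first that $\delta>1$. Then (4.5) is trivial. Also (4.4) holds, since Taylor's formula gives $|\mathbb Eh(Q)-h(A_0)|\le\|h\|\sigma^2/2$ for both inputs. We therefore assume $\delta\le1$ after Step 1.

*Step 1: The space of derivatives.* Let $\mathcal H$ be the Euclidean space of sequences $V=(V_0,\dots,V_J)$, with $V_k$ a symmetric tensor of order $k$, and
$$\|V\|^2=\sum_{k=0}^J(2J)^{-k}|V_k|^2.$$
For $v\in\mathbb R^p$, define $(D_vV)_k=V_{k+1}[v,\cdot]$, with $V_{J+1}=0$. By symmetry these operators commute. With $A=(A_0,\dots,A_J)$, set
$$V(v)=\prod_{i=1}^n(1+D_{v_i})A.$$
Then $V_0(v)=Q(v)$.

For fixed $V$, the linear map $v\mapsto D_vV$ has squared Hilbert–Schmidt norm
$$\sum_k(2J)^{-k}|V_{k+1}|^2\le2J\|V\|^2.$$
Thus $\|D_vV\|^2=\sum_ls_l^2(u_l^Tv)^2$, for unit vectors $u_l$ and $\sum_ls_l^2\le2J\|V\|^2$. Taking expectations, and using Minkowski's inequality in $L^{q/2}$, we obtain
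$$\mathbb E\|D_{\zeta_i}V\|^2\le\frac{2J}n\|V\|^2,\qquad\mathbb E\|D_{\zeta_i}V\|^q\le\frac{2^{q/2}\delta}n\|V\|^q. \tag{5.1}$$
Since $\gamma\ge2$, both bounds also hold for $g_i$.

Suppose the $v_i$ are independent, and each is $\zeta_i$, $g_i$ or $0$. Applying (4.3) to each entry of each $V_k(v)$ gives
$$\mathbb E\|V(v)\|^2\le\sum_{l=0}^J\frac{|A_l|^2}{l!}\sum_{k=0}^l\frac{l!}{(l-k)!\,(2J)^k}\le2\sigma^2. \tag{5.2}$$
Furthermore,
$$W_k:=\nabla_{g_1}\cdots\nabla_{g_k}Q(g)=\mathbb E\{V_k(g)\mid g_{k+1},\dots,g_n\}. \tag{5.3}$$
Hence $\mathbb EW(g)^2\le2\sigma^2$.

*Step 2: Replacement.* Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $K\ge1$, let
$$\Psi(V)=h(V_0)\,\chi(\|V\|^2/K^2).$$
The derivatives of $\Psi$ of orders up to three have operator norms at most $C\|h\|$. Write
$$\rho(V,H)=\Psi(V+H)-\Psi(V)-\Psi'(V)[H]-\tfrac12\Psi''(V)[H,H].$$
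For all $V$ and $H$,
$$|\rho(V,H)|\le C\|h\|\min\{\|H\|^2,\|H\|^3\}\le C\|h\|\|H\|^q.$$
If $\|V\|>2K$, then $\rho(V,H)=\Psi(V+H)$, which vanishes unless $\|H\|\ge(1-2^{-1/2})\|V\|$. In that case $|\rho(V,H)|\le C\|h\|\|H\|^q/\|V\|^q$. Together with (5.1), these two bounds give, for fixed $V$,
$$\mathbb E|\rho(V,D_{\zeta_i}V)|+\mathbb E|\rho(V,D_{g_i}V)|\le C\|h\|\frac\delta n\min\{\|V\|,K\}^q. \tag{5.4}$$

Take $g$ independent of $\zeta$, and let
$$V^{(i)}=V(\zeta_1,\dots,\zeta_{i-1},0,g_{i+1},\dots,g_n).$$
Expand $\Psi(V^{(i)}+D_{\zeta_i}V^{(i)})$ and $\Psi(V^{(i)}+D_{g_i}V^{(i)})$ about $V^{(i)}$. The increments are linear in $\zeta_i$ and $g_i$, which are independent of $V^{(i)}$ and have the same first two moments. So the terms of orders up to two cancel in expectation. Summing over $i$ yields
$$|\mathbb E\Psi(V(\zeta))-\mathbb E\Psi(V(g))|\le C\|h\|\,\delta\max_i\mathbb E\min\{\|V^{(i)}\|,K\}^q. \tag{5.5}$$

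*Step 3: Proof of* (4.4). By (5.2), the right side of (5.5) is at most $C\|h\|\delta K^\tau\sigma^2$. By (5.2) and Markov's inequality, removing the cutoff from both expectations costs at most $4\|h\|\sigma^2/K^2$. Take $K=\delta^{-1/q}$ and note that $\delta^{2/q}=\gamma^{2/q}J/n^\kappa$.

*Step 4: Proof of* (4.5). Use (5.5) with $3K$ in place of $K$, once for $h$ and once for the constant function $1$. The second application bounds the cost of removing the cutoff under $\zeta$ by that under $g$, up to $C\delta K^q$. Therefore
$$|\mathbb Eh(Q(\zeta))-\mathbb Eh(Q(g))|\le C\|h\|\{\delta K^q+\mathbb P(\|V(g)\|>3K)\}. \tag{5.6}$$

Let $\bar V=V(0,\dots,0,g_{J+1},\dots,g_n)$. Since $J\le n$, we have $J^2/n\le\delta\le1$. Insert $g_1,\dots,g_J$ one at a time. Orthogonality of the increments and (5.1) give
$$\mathbb E\{\|V(g)-\bar V\|^2\mid g_{J+1},\dots,g_n\}\le\{(1+2J/n)^J-1\}\|\bar V\|^2\le C\delta\|\bar V\|^2.$$
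By (5.3) and Jensen's inequality, the same bound holds with $(W_0,\dots,W_J)$ in place of $V(g)$. Outside an event of probability $C\delta$, both vectors thus lie within $\|\bar V\|/2$ of $\bar V$, and then $\|V(g)\|\le3W(g)$. Substituting this into (5.6) proves (4.5). □

**6. Proof of propositions.** For a Gaussian test $f$, Parseval's identity for the Hermite expansion of $f(y+\sqrt b\,\cdot)$ reads
$$\sum_{k\ge0}\frac{b^k}{k!}|\nabla^kf_b(y)|^2=\mathbb Ef(y+\sqrt bZ)^2\le f_b(y). \tag{6.1}$$

6.1. *Proof of Proposition* 4.1. Let $B_k=\nabla^k\beta(0)$. By (6.1), $\sum_k|B_k|^2/k!\le\alpha$, so (4.7) follows from (4.3).

Let $\tilde B_k$ be obtained from $B_k$ by applying $(r\Gamma)^{1/2}$ in each argument, and put
$$w_k=|\tilde B_k|^2/k!\le r^k|B_k|^2/k!.$$
Apply (6.1), with $b=1$ and $y=0$, to the test $z\mapsto\mathbb Ef((r\Gamma)^{1/2}z+Z')$. This gives $\mathbb EF^2=\sum_kw_k$. For distinct $i_1,\dots,i_k$, Gaussian integration by parts gives
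$$\mathbb E\{F\,B_k[g_{i_1},\dots,g_{i_k}]\}=n^{-k}|\tilde B_k|^2=\mathbb EB_k[g_{i_1},\dots,g_{i_k}]^2.$$
Consequently,
$$\mathbb E\{F-Q_J^f(g)\}^2=\sum_{k>J}w_k+\sum_{k\le J}\Big\{1-\frac{n!}{(n-k)!\,n^k}\Big\}w_k.$$
The expression in braces is at most $k^2/(2n)$, and $k^2r^k\le\varepsilon^{-2}$. This proves (4.8). □

6.2. *Proof of Proposition* 4.2. Put $\Delta=\eta^4=1/(\varepsilon n^\kappa)\le1$ and $J=\lceil2\varepsilon^{-1}\log(e/\Delta)\rceil$. The assumptions imply $n\ge8$, so $J\le\lceil2n^\kappa\rceil\le n$. Also $r^J\le\Delta^2$ and $1/(n\varepsilon^2)\le\Delta^2$.

If $h'(0)=0$, then
$$|h(u)-h(v)|\le\|h\|(|u|+|v|)|u-v|. \tag{6.2}$$
Each of $Q_n^f(\zeta)$, $Q_J^f(\zeta)$, $Q_J^f(g)$ and $F$ has second moment at most $\alpha$. Compare the first two, and the last two, by (6.2), the Cauchy–Schwarz inequality and Proposition 4.1. Compare the middle two by (4.4), with $\sigma^2\le\alpha$. The result is
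$$|\mathbb Eh(Q_n^f(\zeta))-\mathbb Eh(F)|\le C\|h\|\,\alpha\,\Delta\log(e/\Delta). \tag{6.3}$$

Rescale a fixed smooth probability density supported in $[0,1]$ to $[0,\eta]$. Let $h_+$ be its convolution with $\ell$, and let $h_-(u)=h_+(u-\eta)$. Then $h_\pm'(0)=0$, $\|h_\pm\|\le C\eta^{-2}$, and
$$\ell(u-2\eta)\le h_-(u)\le\ell(u-\eta)\le h_+(u)\le\ell(u).$$
Since $\eta^{-2}\Delta\log(e/\Delta)\le C\eta$, applying (6.3) to $h_\pm$ proves (4.9). □

6.3. *Proof of Proposition* 4.3. We may assume $\theta\ne0$. Since $\xi_i=\theta/n+\zeta_i$, the statistic $U_n$ has the form (4.1) in $\zeta$, with $J=n$ and
$$A_k=(1+\partial_\theta/n)^{n-k}\nabla^k\beta(0).$$
The coefficients of $Q_n^{f^\theta}$ are $\nabla^k\beta(\theta)$. We compare the two by Fourier analysis in the direction of $\theta$.

Put $b=\varepsilon/2$, $\lambda=|\theta|/(n\sqrt b)$ and $a=n\lambda^2$. Then $a\le2|\mu|^2/\varepsilon\le1/2$. Let $Z^\perp$ be the component of $Z$ orthogonal to $\theta$, and define
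$$H_k(t)=\mathbb E\,\nabla^kf_{1-b}\big(\theta+\sqrt b\,(t\theta/|\theta|+Z^\perp)\big),\qquad t\in\mathbb R.$$
By (6.1) and Jensen's inequality,
$$\sum_k\frac{(1-b)^k}{k!}|H_k(t)|^2\le1\quad\text{for every }t. \tag{6.4}$$
We have $\nabla^k\beta(\theta+\sqrt b\,y\theta/|\theta|)=\int H_k(t)\phi(t-y)\,dt$. In the variable $y$, the origin is $y=-n\lambda$, and $\partial_\theta/n=\lambda\,d/dy$. Hence
$$A_k-\nabla^k\beta(\theta)=\int H_k(t)\,\omega_k(t)\,dt,\qquad\omega_k(t)=\Big(1-\lambda\frac d{dt}\Big)^{n-k}\phi(t+n\lambda)-\phi(t). \tag{6.5}$$

The Fourier transform $\int e^{iut}\omega_k(t)\,dt$ equals $\{G_k(u)-1\}e^{-u^2/2}$, where
$$G_k(u)=(1+iu\lambda)^{n-k}e^{-iun\lambda}.$$
Here $G_k(0)=1$ and $|G_k(u)|\le e^{au^2/2}\le e^{u^2/4}$. Moreover,
$$\Big|\frac{G_k'(u)}{G_k(u)}\Big|=\lambda\,\frac{|k+inu\lambda|}{|1+iu\lambda|}\le k\lambda+a|u|.$$
The Fourier transform and its first derivative are therefore bounded by $C(k\lambda+a)(1+|u|)^3e^{-u^2/4}$. By Plancherel's theorem,
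$$\int(1+t^2)\,\omega_k(t)^2\,dt\le C(k\lambda+a)^2.$$
The Cauchy–Schwarz inequality in (6.5) now gives
$$|A_k-\nabla^k\beta(\theta)|^2\le C(k\lambda+a)^2\int\frac{|H_k(t)|^2}{1+t^2}\,dt.$$

Finally, $r/(1-b)\le e^{-\varepsilon/2}$. By (4.3) and (6.4),
$$\mathbb E\{U_n-Q_n^{f^\theta}(\zeta)\}^2\le C\sup_k(k\lambda+a)^2e^{-k\varepsilon/2}\le C(\lambda/\varepsilon+a)^2.$$
Since $\lambda/\varepsilon=\{a/(n\varepsilon^2)\}^{1/2}\le a+1/(n\varepsilon^2)$, this proves (4.10). □
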